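# THE EXACT TRADE-OFF BETWEEN SPEED AND ACCURACY IN ENVELOPE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper, we determine how accurately an envelope can be estimated by any algorithm that makes $k$ passes over normal data, where a pass multiplies the data matrix and its transpose by $o(p)$ adaptively chosen vectors. For every $k$ we find the exact limiting error, for the envelope and for prediction, both when $p\to\infty$ with $p/n\to0$ and when $p$ is comparable to $n$. In the first regime a new split Krylov envelope (SKE) algorithm attains the bound and selects the envelope dimension in $O(np)$ operations, without starting values or non-convex optimization. With one response, partial least squares uses the fewest passes that allow consistency and is optimal at that speed. Further passes approach the efficiency of maximum likelihood at an explicit geometric rate that no algorithm can improve.

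*Key words and phrases:* Envelope models, Krylov subspace, matrix-vector complexity, partial least squares.

## 1. Introduction

Envelopes were introduced by Cook, Li and Chiaromonte (2010) to remove immaterial variation from multivariate regression. Cook, Helland and Su (2013) developed them for predictor reduction and showed that partial least squares (PLS) estimates the same subspace as the envelope likelihood. Maximizing that likelihood is a non-convex problem on a Grassmannian, and much work has gone into faster substitutes. These include the 1D algorithm (Cook and Zhang (2016)), the algorithm of Cook, Forzani and Su (2016), envelope coordinate descent and envelope component screening (Cook and Zhang (2018)), and methods based on principal components (Zhang, Deng and Mai (2023); Jacobson and Kwon (2025)).

The aim of Cook and Zhang (2018) was to gain speed while giving up little accuracy. Their algorithms start from a full sample covariance matrix, which takes order $np^2$ operations to form. PLS takes order $np$, but it can be far less accurate than maximum likelihood. This leaves a basic question: *how much accuracy must a fast envelope algorithm give up?* To our knowledge, no lower bound of this kind is available for envelope estimation.

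We answer the question exactly, with speed measured by the number of passes over the data. When $p\to\infty$ and $p/n\to0$, the answer has four parts.

1. Below an explicit number $\nu$ of passes, no algorithm is consistent.
2. With $k\ge\nu$ passes, the smallest possible error is asymptotically $V_k\,p/n$ for an explicit constant $V_k$. We call the sequence $V_k$ the *frontier*.
3. The SKE algorithm attains every point of the frontier without knowing any parameter. With one response, the first point is PLS.
4. The frontier decreases geometrically to the variance of maximum likelihood, and never reaches it.

We also find the frontier when $p/n$ has a positive limit, which covers $n<p$.

Our work builds on two literatures. The first concerns lower bounds for matrix-vector algorithms. Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) studied the solution of linear systems. Chewi et al. (2023) showed that block Krylov methods can simulate adaptive algorithms on rotation-invariant inputs; see also Bakshi and Narayanan (2023). Our Theorem 1 is a version of their idea that preserves the number of passes. Celentano, Montanari and Wu (2020) found exact statistical limits for first-order methods when the design has independent, identically distributed entries. There the covariance carries no information about the coefficients, whereas that information is the source of envelope gains.

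The second literature concerns optimal spectral shrinkage in high-dimensional regression (Lecoiu, Mukherjee and Sur (2026); Stark, Köstenberger and Dörnemann (2026)). Closest to us, Lu, Goodhill and Hu (2026) fit within the PLS Krylov space by targeting prediction risk instead of training error. That work concerns optimization within a class of estimators. Our bounds apply to all adaptive randomized algorithms with a given number of passes, and to the envelope itself as well as to prediction.

Section 2 reviews envelopes and defines the algorithms under study. Section 3 gives the results, Section 4 an illustration, and Section 5 a discussion. All proofs are in the Supplementary Materials that follow it.

We write $P_A$ for the projection onto $\operatorname{span}(A)$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The divided difference is $f[a,b]=\{f(a)-f(b)\}/(a-b)$, with $f[a,a]=f'(a)$.

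## 2. A Brief Review of Envelopes and Their Computation

### 2.1. The envelope model

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^r$, where
$$y=\beta^Tx+\epsilon,\qquad x\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\Psi).$$
Here $x$ and $\epsilon$ are independent, $\Sigma>0$, $\Psi>0$ and $\beta\neq0$. The copies of $x$, $y$ and $\epsilon$ are the rows of $X$, $Y$ and $E$. Let $S=X^TX/n$ and $S_{XY}=X^TY/n$.

**Definition 1.** *The envelope $\mathcal E=\mathcal E_\Sigma(\beta)$ is the smallest subspace that contains $\operatorname{span}(\beta)$ and is mapped into itself by $\Sigma$. Its dimension is $u$.*

This predictor envelope is also the response envelope for the regression of $x$ on $y$, so our results on estimating $\mathcal E$ cover both.

Choose orthonormal eigenvectors $g_1,\dots,g_p$ of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_p$, so that $\Gamma=(g_1,\dots,g_u)$ spans $\mathcal E$. Let $\Gamma_0$ hold the other eigenvectors. Then
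$$\Sigma=\Gamma\Lambda\Gamma^T+\Gamma_0\Lambda_0\Gamma_0^T,\qquad \beta=\Gamma\eta,$$
where $\Lambda$ and $\Lambda_0$ are diagonal and $\eta\in\mathbb R^{u\times r}$ has rows $\eta_j^T$.

We measure the errors of a $u$-dimensional estimate $\operatorname{span}(\widehat\Gamma)$ and of an estimate $\widehat\beta$ by
$$L_0=\tfrac12\|P_{\widehat\Gamma}-P_\Gamma\|_F^2,\qquad L_1=\|\Sigma^{1/2}(\widehat\beta-\beta)\|_F^2 .$$
These correspond to the two accuracy criteria of Cook and Zhang (2018), subspace distance and prediction error. To treat them together, let $\alpha\in\{0,1\}$, $\tau_0=I_u$ and $\tau_1=\eta$. For a subspace $\mathcal V$, put
$$D_\alpha(\mathcal V)=\min\{\|\Sigma^{\alpha/2}(Q-\Gamma\tau_\alpha)\|_F^2:\ \operatorname{span}(Q)\subseteq\mathcal V\}.$$
Since $L_0=\|(I-P_{\widehat\Gamma})\Gamma\|_F^2$, an estimate whose columns lie in $\mathcal V$ has $L_\alpha\ge D_\alpha(\mathcal V)$ for either $\alpha$.

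### 2.2. Krylov matrices and PLS

The sample Krylov matrix is $K=(S_{XY},SS_{XY},\dots,S^{k-1}S_{XY})$, with span $\mathcal K$. When $r=1$, PLS with $k$ components is least squares restricted to $\mathcal K$ (Helland (1988)). The population version of $K$ is $\Gamma C_k$, where
$$C_k=(\Lambda\eta,\dots,\Lambda^k\eta).$$
Let $\nu$ be the smallest $k$ with $\operatorname{rank}(C_k)=u$. Minimality of the envelope gives $u/r\le\nu\le u$, so $\nu=u$ when $r=1$.

### 2.3. Algorithms that make $k$ passes

**Definition 2.** *A $k$-pass algorithm of width $m$ is given $Y$ and a random seed. In each of $k$ passes it chooses $Q\in\mathbb R^{n\times m}$ and receives $X^TQ$, and then chooses $\widetilde Q\in\mathbb R^{p\times m}$ and receives $X\widetilde Q$. Its choices and its final estimate are arbitrary measurable functions of what it has seen.*

No limit is placed on other computation. The definition covers PLS, gradient and conjugate gradient methods, and randomized principal components. It also covers their reweighted, cross-validated and bootstrapped versions. PLS with one response and $k$ components makes $k$ passes of width one. One pass of width $p$ reveals all of $X$, so our interest is in $m=o(p)$.

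A lower bound must exclude algorithms that guess the answer. We say that the *orientation is random* if $(\Sigma,\beta)$ is replaced by $(O\Sigma O^T,O\beta)$, with $O$ uniformly distributed on the orthogonal group. The algorithm may know every parameter except $O$. A lower bound under random orientation holds for the least favorable $O$, and it holds for every $O$ if the algorithm is rotation equivariant.

## 3. The Frontier and the SKE Algorithm

### 3.1. A bound for every sample size

Let $m_0=km+\max(u,r)$. Let $G_1\in\mathbb R^{p\times m_0}$ and $G_2\in\mathbb R^{n\times m_0}$ have standard normal entries, independent of each other and of the data. Define
$$\mathcal K^+=\mathcal K+\operatorname{span}\{S^iG_1,\ S^iX^TG_2:\ 0\le i<k\}.$$

**Theorem 1.** *For all $n,p,k,m$ and all parameter values, every $k$-pass algorithm of width $m$ satisfies, under random orientation,*
$$\Pr(L_\alpha\le t)\le\Pr\{D_\alpha(\mathcal K^+)\le t\}\qquad\text{for all }t.$$

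Thus adaptively chosen vectors do no better than random vectors added to the Krylov sequence.

For prediction the bound is nearly attained with no further assumptions. Suppose that least squares is fitted within a $d$-dimensional subspace $\mathcal V$, using $h>d+1$ fresh observations. The regression on the $d$ reduced predictors is again normal, and its error covariance has trace $\operatorname{tr}\Psi+D_1(\mathcal V)$. The mean of the inverse Wishart distribution gives
$$\mathrm E(L_1\mid\mathcal V)=D_1(\mathcal V)+\{\operatorname{tr}\Psi+D_1(\mathcal V)\}\frac{d}{h-d-1}.\tag{3.1}$$
Taking $\mathcal V=\mathcal K^+$ gives a $k$-pass algorithm of width $r+2m_0$ on $n+h$ observations, with $d\le k(r+2m_0)$.

### 3.2. The frontier

The remaining results are asymptotic, with $k$ fixed.

**Condition 1.** *The quantities $u,r,\Lambda,\eta,\Psi$ are fixed and $n,p\to\infty$. All eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges weakly to a law $\mu$ with infinite support.*

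No gap is assumed between material and immaterial eigenvalues, and they may coincide.

For $c=(c_1^T,\dots,c_k^T)^T\in\mathbb R^{kr}$, let $f_c(\lambda)=\sum_{i=1}^k\lambda^ic_i$. Define the symmetric matrix $H_\alpha$ by
$$c^TH_\alpha c=\int\lambda^{\alpha-1}\Big\{f_c(\lambda)^T\Psi f_c(\lambda)+\lambda^2\sum_{j=1}^u\lambda_j\big(\eta_j^Tf_c[\lambda,\lambda_j]\big)^2\Big\}\,d\mu(\lambda).\tag{3.2}$$
It is positive definite because $\mu$ has infinite support. For $k\ge\nu$, set
$$V_{k,\alpha}=\operatorname{tr}\{\tau_\alpha^T(C_kH_\alpha^{-1}C_k^T)^{-1}\tau_\alpha\}=\sum_{\tau}\min\{c^TH_\alpha c:\ C_kc=\tau\},\tag{3.3}$$
where the sum is over the columns $\tau$ of $\tau_\alpha$. The constraint says that $Kc$ is consistent for $\Gamma\tau$. The two terms in (3.2) are the variances due to the regression errors and to the sampling error in $S$.

**Theorem 2.** *Assume Condition 1, $p/n\to0$ and random orientation. Consider any sequence of $k$-pass algorithms of width $o(p)$.*

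*(a) If $k<\nu$, then $\Pr(L_\alpha\ge c_0)\to1$ for some constant $c_0>0$.*

*(b) If $k\ge\nu$, then $\Pr\{(n/p)L_\alpha\ge V_{k,\alpha}-\varepsilon\}\to1$ for every $\varepsilon>0$.*

The bound does not depend on the width. Parallel work cannot replace passes unless it involves order $p$ vectors, which is the cost of forming $S$.

### 3.3. The SKE algorithm

The matrix $K$ is a rank-$u$ signal plus noise that is correlated across columns. The difference between the Krylov matrices of two half samples contains only noise, so it shows how the columns should be weighted. Estimating a noise covariance from differences is familiar from the maximum noise fraction transform of Green et al. (1988). We take $n$ even to simplify notation.

---
**Algorithm 1.** The split Krylov envelope (SKE) algorithm for the loss $L_\alpha$.

1. Compute $K$ from the full sample, and its counterparts $K^{(1)}$ and $K^{(2)}$ from the two halves. Let $K^-=(K^{(1)}-K^{(2)})/2$.
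2. Solve the $kr\times kr$ generalized eigenvalue problem
$$K^TS^\alpha Kc=\kappa\,(K^-)^TS^\alpha K^-c .$$
3. Let $\widehat u$ be the number of eigenvalues exceeding 2. Let $\widehat\Gamma$ have columns $Kc$, for the corresponding eigenvectors $c$.
4. Return $\operatorname{span}(\widehat\Gamma)$ and $\widehat\beta=\widehat\Gamma(\widehat\Gamma^TS\widehat\Gamma)^{-1}\widehat\Gamma^TS_{XY}$.

---

Pass $i$ produces the $i$th block of each of the three Krylov matrices and its product with $X$. Steps 2–4 need nothing more. Hence SKE makes $k$ passes of width $3r$, and its products with the data cost $O(knpr)$ operations.

**Theorem 3.** *Assume Condition 1, $p/n\to0$ and $k\ge\nu$. For every orientation, the SKE algorithm satisfies $\Pr(\widehat u=u)\to1$ and $(n/p)L_\alpha\to V_{k,\alpha}$ in probability.*

Any fixed cutoff above 1 can be used in Step 3. When $r=1$ and $k=u$, SKE retains all of $\mathcal K$ with probability tending to one, and it then coincides with PLS. This gives an optimality property of PLS.

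**Corollary 1.** *Let $r=1$ under the conditions of Theorem 2. Among algorithms of width $o(p)$, none with fewer than $u$ passes is consistent. Among those with $u$ passes, PLS with $u$ components is asymptotically optimal for both losses.*

The error of PLS itself has been studied by Helland and Almøy (1994) and Cook and Forzani (2019). Corollary 1 shows that its inefficiency is unavoidable at its speed.

### 3.4. The number of passes needed for efficiency

Define the $u\times u$ matrix polynomials
$$J_0(\lambda)=\operatorname{diag}\{(\lambda-\lambda_j)^2/\lambda_j\}_{j\le u},\qquad J(\lambda)=J_0(\lambda)+\lambda^2\eta\Psi^{-1}\eta^T .$$
The matrix $J(\lambda)$ is positive definite for every real $\lambda$. Indeed, a null vector would be an eigenvector of $\Lambda$ orthogonal to $\eta$, and hence orthogonal to $C_\nu$. Put
$$V_{\infty,\alpha}=\int\lambda^{1+\alpha}\operatorname{tr}\{\tau_\alpha^TJ(\lambda)^{-1}\tau_\alpha\}\,d\mu(\lambda).$$

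This is the asymptotic variance of maximum likelihood per immaterial direction. For example, at fixed $p$, the $\Sigma$-weighted trace of the asymptotic covariance of the likelihood estimator in Cook, Helland and Su (2013) is $u\operatorname{tr}\Psi+\sum_{l>u}\lambda_l^2\operatorname{tr}\{\eta^TJ(\lambda_l)^{-1}\eta\}$.

The polynomial $\det J(z)$ has $2u$ zeros, none of them real. Define $\rho>1$ by
$$\frac{\rho+\rho^{-1}}2=\min_{z:\ \det J(z)=0}\frac{|z-\lambda_-|+|z-\lambda_+|}{\lambda_+-\lambda_-}.\tag{3.4}$$

**Theorem 4.** *Assume Condition 1 and $p/n\to0$.*

*(a) Under random orientation, every estimator, even with unrestricted access to the data, satisfies $\Pr\{(n/p)L_\alpha\ge V_{\infty,\alpha}-\varepsilon\}\to1$ for every $\varepsilon>0$.*

*(b) For each $\rho_1\in(1,\rho)$ there is a constant $C$, not depending on $\mu$, such that $0<V_{k,\alpha}-V_{\infty,\alpha}\le C\rho_1^{-2k}$ for all $k\ge\nu$.*

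*(c) If $\mu$ has a density bounded away from zero on $[\lambda_-,\lambda_+]$, then $V_{k,\alpha}-V_{\infty,\alpha}\ge c_0k^{-2}\rho^{-2k}$ for some $c_0>0$ and all $k\ge\nu$.*

Theorem 4 has two implications. First, no algorithm with a fixed number of passes and width $o(p)$ is fully efficient. Second, under the assumption in (c), the number of passes that is necessary and sufficient to come within $\varepsilon$ of full efficiency is
$$\{1+o(1)\}\frac{\log(1/\varepsilon)}{2\log\rho}\qquad(\varepsilon\to0).$$
This number does not grow with $n$ or $p$, and SKE achieves it.

To interpret $\rho$, take $u=r=1$ and let $t=(1-R^2)^{1/2}$, where $R^2$ is the population coefficient of determination. The zeros have $|z|=\lambda_1t$ and $\operatorname{Re}z=\lambda_1t^2$. Then (3.4) gives
$$\cosh(\log\rho)\ge1+t(1-t)\lambda_1/\lambda_+ .$$
For fixed $R^2$, therefore, $1/\log\rho=O\{(\lambda_+/\lambda_1)^{1/2}\}$, however small $\lambda_-$ is. Small immaterial eigenvalues do not spoil the rate.

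### 3.5. The frontier when $p$ is comparable to $n$

Now let $p/n\to\gamma\in(0,\infty)$. The spectral distribution of $W=XX^T/n$ converges to a law $F$, whose Stieltjes transform $s(z)=\int(x-z)^{-1}dF(x)$ solves
$$z=-\frac1s+\gamma\int\frac{\lambda}{1+\lambda s}\,d\mu(\lambda)$$
(Silverstein (1995)). This law has a continuous density on $(0,\infty)$ (Silverstein and Choi (1995)) and a positive mean, so its support is infinite.

For $j\le u$, let $F_j$ be the law with Stieltjes transform $s/(1+\lambda_js)$. Let $\phi_i$ and $\phi_{ij}$ be the $i$th moments of $F$ and $F_j$, and put
$$\Omega_i=\phi_i\Psi+\sum_{j=1}^u\lambda_j\phi_{ij}\eta_j\eta_j^T,\qquad \Pi_0=(\Omega_{i+j+1})_{0\le i,j<k},\qquad \Pi_1=(\Omega_{i+j})_{0\le i,j\le k}.$$
Both block matrices are positive definite, because $\Psi>0$ and $F$ has infinite support. Let $\Phi=(\phi_0I_r,\dots,\phi_kI_r)^T$, and let $\widetilde C$ have $j$th row $\lambda_j(\phi_{0j}\eta_j^T,\dots,\phi_{k-1,j}\eta_j^T)$. Define
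$$R_{k,0}=u-\operatorname{tr}(\widetilde C\Pi_0^{-1}\widetilde C^T),\qquad R_{k,1}=\operatorname{tr}\{(\Phi^T\Pi_1^{-1}\Phi)^{-1}\}-\operatorname{tr}\Psi .$$

**Theorem 5.** *Assume Condition 1, where $\mu$ may now have finite support, and let $p/n\to\gamma\in(0,\infty)$. Under random orientation, every sequence of $k$-pass algorithms of width $o(p)$ satisfies $\Pr(L_\alpha\ge R_{k,\alpha}-\varepsilon)\to1$ for every $\varepsilon>0$. For each $\alpha$, some $k$-pass algorithm of width $r$ has $L_\alpha\to R_{k,\alpha}$ in probability.*

For prediction, the optimal algorithm holds out $\lceil\sqrt n\,\rceil$ observations, builds $\mathcal K$ from the rest, and fits least squares within $\mathcal K$ on those held out. It needs no parameter values. It is a simple form of the risk-targeted fitting of Lu, Goodhill and Hu (2026), and our contribution here is that no other $k$-pass algorithm does better. For $L_0$, the algorithm in our proof uses the constants $\widetilde C$ and $\Pi_0$.

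## 4. A Numerical Illustration

Take $u=r=1$, $\lambda_1=\eta=\Psi=1$, $\mu$ uniform on $[1,5]$, and $p/n\to0$. Writing $f_c(\lambda)=\lambda+\lambda(\lambda-1)q(\lambda)$ in (3.3) gives
$$V_{k,1}=\min_{\deg q\le k-2}\frac14\int_1^5\lambda^2\big[\{1+(\lambda-1)q(\lambda)\}^2+\{1+\lambda q(\lambda)\}^2\big]\,d\lambda,$$
with $q=0$ when $k=1$. Also $V_{\infty,1}=1/2+(\log41)/16$. Table 1 evaluates these limits.

Table 1. The smallest limiting value of $(n/p)L_1$. Ordinary least squares has value 1.

| Passes | 1 (PLS) | 2 | 3 | 4 | Unrestricted |
|---|---|---|---|---|---|
| $V_{k,1}$ | 20.67 | 1.96 | 0.87 | 0.75 | 0.73 |

In this example no two-pass algorithm of width $o(p)$ matches ordinary least squares. SKE improves on it with three passes, and is within about 2% of full efficiency with four.

## 5. Discussion

In this paper we found the exact statistical cost of speed in envelope estimation. With one response, PLS and maximum likelihood mark the two ends of one frontier, and SKE attains the points between them.

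The results have limits. They assume normal data, and the asymptotic formulas assume a bounded spectrum and fixed $u$, although Theorem 1 needs neither of the last two. Passes count sequential rounds of access to $X$. Many cheap rounds on small subsamples count as many passes, so our lower bounds do not bound arithmetic operations. When $p$ is comparable to $n$, we have not shown that the bound for $L_0$ can be attained with unknown parameters.

## Supplementary Materials

We use three standard facts (Vershynin (2018)). Under Condition 1 with $p=O(n)$, the norms $\|X\|/\sqrt n$ and $\|E\|/\sqrt n$ have bounded moments of every order, and they are below a constant with probability tending to one. In the same setting, $\|S-\Sigma\|=O_p(\sqrt{p/n})$. Finally, the unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. Throughout, $\delta=\sqrt{p/n}$, and $C$ denotes constants.

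### S1. Proof of Theorem 1

Let $\omega=(O,X,Y)$. A pair of orthogonal matrices $(O_1,O_2)$, of orders $p$ and $n$, acts by
$$\omega\mapsto(O_1O,\ O_2XO_1^T,\ O_2Y).$$
The law of $\omega$ is invariant. The value $D_\alpha(\mathcal V)$ is unchanged if $\mathcal V$ is mapped to $O_1\mathcal V$ at the same time.

*A more informative protocol.* Maintain subspaces $\mathcal V\subseteq\mathbb R^p$ and $\mathcal Z\subseteq\mathbb R^n$, starting from $\{0\}$ and $\operatorname{span}(Y)$. Each pass has four stages.

1. The $m$ requested columns of $Q$ are added to $\mathcal Z$, one at a time.
2. The matrix $X^TP_{\mathcal Z}$ is disclosed, and $\mathcal V$ becomes $\mathcal V+X^T\mathcal Z$.
3. The $m$ requested columns of $\widetilde Q$ are added to $\mathcal V$, one at a time.
4. The matrix $XP_{\mathcal V}$ is disclosed, and $\mathcal Z$ becomes $\mathcal Z+X\mathcal V$.

At the end, the columns of the estimate are added to $\mathcal V$ as further requests. Then $L_\alpha\ge D_\alpha(\mathcal V)$ for the final $\mathcal V$.

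The transcript $\mathcal T$ consists of $Y$ and all subspaces and disclosed matrices so far. The original algorithm can be run from its seed and $\mathcal T$. If a request already lies in the current subspace, we replace it by a vector outside, unless the subspace is the whole space. This only adds information.

*Symmetrization.* Add an independent uniform pair $(O_1,O_2)$ to the seed. Run the protocol on the transformed data and transform the requests back. The transformed $\omega$ has the original law and is independent of the pair. Hence the law of the final $D_\alpha(\mathcal V)$ is unchanged, and the joint law of $\omega$ and all requests is now invariant.

*Each request is uniform.* The seed and $\omega$ are conditionally independent given $\mathcal T$. This holds initially. It is preserved because each step appends to $\mathcal T$ either a function of the seed and $\mathcal T$, or a function of $\omega$ and $\mathcal T$. So the next request is conditionally independent of $\omega$ given $\mathcal T$.

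Averaging over the group gives an equivariant version of the conditional law of this request given $\mathcal T$. If $O_1$ fixes the current $\mathcal V$ pointwise, then $(O_1,I)$ fixes $\mathcal T$. Therefore a request in $\mathbb R^p$ adds to $\mathcal V$ a direction that is uniform in $\mathcal V^\perp$, conditionally on $(\omega,\mathcal T)$. A fresh standard normal vector has the same effect. The same argument applies in $\mathbb R^n$, using those $O_2$ that fix $\mathcal Z$ pointwise.

By induction, $\omega$ and the final $\mathcal V$ have the joint law that they would have if all requests were independent standard normal vectors. For such requests, induction over passes gives $\mathcal V\subseteq\mathcal K^+$. Since $D_\alpha$ cannot increase when its argument grows, the theorem follows. ∎

### S2. Two lemmas

**Lemma 1.** *Under the conditions of Theorem 2 or Theorem 5, $D_\alpha(\mathcal K^+)\ge\{1-o_p(1)\}D_\alpha(\mathcal K)$.*

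*Proof.* Condition on the data. Let $G$ be the $p\times2km_0$ matrix with blocks
$$p^{-1/2}\Sigma^{\alpha/2}S^iG_1\quad\text{and}\quad(np)^{-1/2}\Sigma^{\alpha/2}S^iX^TG_2,\qquad 0\le i<k.$$
For a unit vector $v$, the vector $Gv$ is centered normal with covariance $p^{-1}\Sigma^{\alpha/2}q_v(S)\Sigma^{\alpha/2}$, where
$$q_v(x)=\sum_{a=1}^{m_0}\{h_a(x)^2+x\,\widetilde h_a(x)^2\}.$$
The polynomials $h_a,\widetilde h_a$ have degree below $k$, and their coefficients are the entries of $v$.

The spectral distribution of $S$ has a limit with infinite support. The limit is $\mu$ if $p/n\to0$, and otherwise it equals $F/\gamma$ on $(0,\infty)$. Thus the $k\times k$ matrices $(p^{-1}\operatorname{tr}S^{i+j})$ and $(p^{-1}\operatorname{tr}S^{i+j+1})$ have positive definite limits. With probability tending to one, we then have $\|q_v(S)\|\le C$ and $\operatorname{tr}q_v(S)\ge p/C$ for all unit $v$.

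On this event, $\mathrm E(G^TG)\ge I/C$. Bernstein's inequality for weighted chi-squared sums gives
$$\Pr\big(\big|\|Gv\|^2-\mathrm E\|Gv\|^2\big|>t\big)\le2e^{-pt^2/C},\qquad 0<t\le1.$$
A union bound over a net of size $9^{2km_0}=e^{o(p)}$ shows that $G^TG\ge I/(2C)$ with probability tending to one.

For each fixed unit vector $w$, we have $\mathrm E\|G^Tw\|^2\le Cm_0/p\to0$. The space $\mathcal F=\Sigma^{\alpha/2}(\mathcal K+\mathcal E)$ is fixed by the conditioning and has bounded dimension. Hence $\theta=\|P_GP_{\mathcal F}\|\to0$ in probability.

Every $w\in\mathcal F$ has squared distance at least $(1-\theta^2)\|w\|^2$ from $\operatorname{span}(G)$. Apply this to $w=\Sigma^{\alpha/2}(Kc-\Gamma\tau)$, minimize over $c$, and sum over the columns $\tau$ of $\tau_\alpha$. ∎

For a differentiable function $f:[\lambda_-,\lambda_+]\to\mathbb R^r$, define
$$\mathcal Af(\lambda)=\begin{pmatrix}(\lambda_j^{1/2}\eta_j^Tf[\lambda,\lambda_j])_{j\le u}\\ \Psi^{1/2}f(\lambda)/\lambda\end{pmatrix}\in\mathbb R^{u+r}.$$
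Let $A(\lambda)$ be the matrix with $A(\lambda)c=\mathcal Af_c(\lambda)$, so that $H_\alpha=\int\lambda^{1+\alpha}A^TA\,d\mu$. Put $Z=(X\Gamma\Lambda^{-1/2},E\Psi^{-1/2})$. Its entries are independent standard normal variables, and it is independent of $X\Gamma_0$.

**Lemma 2.** *Assume Condition 1 and $p/n\to0$. Let $N$ have rows $n^{-1}(Xg_l)^TZA(\lambda_l)$ for $l>u$. Then*
$$K=\Gamma C_k+\Gamma_0N+o_p(\delta),\qquad \delta^{-2}N^T\Lambda_0^\alpha N\to H_\alpha\ \text{ in probability}.$$

*Proof.* We have $Kc=\sum_{i=1}^k(S^i\beta+S^{i-1}X^TE/n)c_i$. Both $\Delta=S-\Sigma$ and $X^TE/n$ have norm $O_p(\delta)$. Expanding the powers of $S=\Sigma+\Delta$ gives, uniformly for $\|c\|\le1$,
$$Kc=\Gamma C_kc+\sum_{j\le u}(\eta_j^Tf_c)[\Sigma,\lambda_j]\,\Delta g_j+\sum_{i=1}^k\Sigma^{i-1}X^TEc_i/n+O_p(\delta^2).$$
The components of the two sums along $\Gamma$ involve only $\Gamma^T\Delta\Gamma$ and $\Gamma^TX^TE/n$. These are $O_p(n^{-1/2})$, which is $o_p(\delta)$ because $p\to\infty$. For $l>u$ we have $g_l^T\Delta g_j=(Xg_l)^TXg_j/n$, so the components along $\Gamma_0$ form $Nc$.

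Given $Z$, the rows of $N$ are independent centered normal vectors with covariances $n^{-1}\lambda_lA(\lambda_l)^T(Z^TZ/n)A(\lambda_l)$. Since $Z^TZ/n\to I$, the conditional mean of $\delta^{-2}N^T\Lambda_0^\alpha N$ tends to $H_\alpha$. The conditional variances of its entries are $O_p(1/p)$. ∎

### S3. Proof of Theorem 2

Lemma 2 and $H_\alpha>0$ give, uniformly in $c$,
$$\|\Sigma^{\alpha/2}(Kc-\Gamma\tau)\|^2=\{1+o_p(1)\}\big\{\|\Lambda^{\alpha/2}(C_kc-\tau)\|^2+\delta^2c^TH_\alpha c\big\}.\tag{S.1}$$
Minimizing over $c$ and summing over columns,
$$D_\alpha(\mathcal K)=\{1+o_p(1)\}\,\delta^2\operatorname{tr}\{\tau_\alpha^T(\delta^2\Lambda^{-\alpha}+C_kH_\alpha^{-1}C_k^T)^{-1}\tau_\alpha\}.$$
If $k\ge\nu$, this equals $\delta^2\{V_{k,\alpha}+o_p(1)\}$. Theorem 1 and Lemma 1 give (b).

For (a), by (S.1) and the same two results, it suffices to show that $\operatorname{span}(\tau_\alpha)\not\subseteq\operatorname{span}(C_k)$ when $k<\nu$. This is clear for $\alpha=0$. For $\alpha=1$, let $\mathcal W=\operatorname{span}(\eta,\dots,\Lambda^{k-1}\eta)$, so that $\operatorname{span}(C_k)=\Lambda\mathcal W$. If $\operatorname{span}(\eta)\subseteq\Lambda\mathcal W$, then $\mathcal W\subseteq\Lambda\mathcal W$, and equality follows by comparing dimensions. Minimality of the envelope then forces $\mathcal W=\mathbb R^u$, contradicting $k<\nu$. ∎

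### S4. Proof of Theorem 3

Lemma 2, applied to each half, gives $K^-=\Gamma_0N^-+o_p(\delta)$. Here $N^-$ is $N$ with the signs of the second half of the rows of $Z$ reversed, so it has the same law as $N$. Using $\|S-\Sigma\|=o_p(1)$, we obtain, in probability,
$$\delta^{-2}(K^-)^TS^\alpha K^-\to H_\alpha,\qquad K^TS^\alpha K\to C_k^T\Lambda^\alpha C_k .$$

The second limit has rank $u$. Hence the $u$ largest eigenvalues in Step 2 are of exact order $\delta^{-2}$, and the span of their eigenvectors converges to $\operatorname{span}(H_\alpha^{-1}C_k^T)$. On the null space of $C_k$, which has codimension $u$, Lemma 2 gives
$$c^TK^TS^\alpha Kc=\delta^2\{c^TH_\alpha c+o_p(\|c\|^2)\}.$$
By the Courant–Fischer theorem, all other eigenvalues are at most $1+o_p(1)$. Thus $\Pr(\widehat u=u)\to1$.

Let $T=H_\alpha^{-1}C_k^T(C_kH_\alpha^{-1}C_k^T)^{-1}$, so that $C_kT=I_u$. Since $\Gamma^TK\to C_k$, the leading eigenspace has a basis $\widehat T$ with $\widehat T\to T$ and $\Gamma^TK\widehat T=I_u$. The estimates do not depend on the basis, so we may take
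$$\widehat\Gamma=K\widehat T=\Gamma+\Gamma_0\Theta,\qquad \Theta=NT+o_p(\delta).$$
By Lemma 2,
$$\delta^{-2}\Theta^T\Lambda_0^\alpha\Theta\to T^TH_\alpha T=(C_kH_\alpha^{-1}C_k^T)^{-1}.\tag{S.2}$$
For $\alpha=0$, the result follows from $L_0=\operatorname{tr}\{\Theta^T\Theta(I+\Theta^T\Theta)^{-1}\}$.

For $\alpha=1$, write $\widehat\beta=\widehat\Gamma\widehat\eta$. Then
$$\widehat\eta-\eta=(\widehat\Gamma^TS\widehat\Gamma)^{-1}\widehat\Gamma^T(X^TE/n-S\Gamma_0\Theta\eta).$$
Here $\widehat\Gamma^TS\widehat\Gamma\to\Lambda$, $\widehat\Gamma^TX^TE/n=O_p(n^{-1/2}+\delta^2)$ and $\widehat\Gamma^TS\Gamma_0=O_p(\delta)$. Therefore $\widehat\eta-\eta=o_p(\delta)$, and $\widehat\beta-\beta=\Gamma_0\Theta\eta+o_p(\delta)$. Now (S.2) gives $\delta^{-2}L_1\to V_{k,1}$. ∎

### S5. Proof of Theorem 4

Define the $u\times(u+r)$ matrix
$$B(\lambda)=\big((\Lambda-\lambda I)\Lambda^{-1/2},\ \lambda\eta\Psi^{-1/2}\big).$$
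Direct calculation gives
$$BB^T=J,\qquad B(\lambda)\,\mathcal Af(\lambda)=(\eta_j^Tf(\lambda_j))_{j\le u}.\tag{S.3}$$

*Part (a).* We localize the integration by parts behind the van Trees inequality (Gill and Levit (1995)); see Wahl (2022) for related bounds in invariant models.

Under random orientation, the frame $(g_1,\dots,g_p)$ is uniformly distributed. For $j\le u<l$, let $\partial_{lj}$ denote differentiation along the rotation with $\partial_{lj}g_j=g_l$ and $\partial_{lj}g_l=-g_j$. The other vectors, the data and the estimate are held fixed. Differentiating the normal log-likelihood gives the scores
$$\zeta_l=(\zeta_{lj})_{j\le u}=\lambda_l^{-1}B(\lambda_l)Z^TXg_l,\qquad \operatorname{cov}(\zeta_l)=n\lambda_l^{-1}J(\lambda_l).$$
The uniform measure is invariant under these rotations. Hence
$$\mathrm E(\varphi\,\zeta_{lj})=-\mathrm E(\partial_{lj}\varphi)\tag{S.4}$$
for bounded $\varphi$ that are smooth in the frame with bounded derivatives.

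Write $V=V_{\infty,\alpha}$ and $\mathcal L=\delta^{-2}L_\alpha$. Put
$$\xi_l=n^{-1}\lambda_l\tau_\alpha^TJ(\lambda_l)^{-1}\zeta_l,\qquad \Xi=\delta^{-2}\sum_{l>u}\lambda_l^\alpha\|\xi_l\|^2 .$$
Then $\mathrm E\,\Xi\to V$. Conditioning on $Z$ as in Lemma 2 shows that $\Xi\to V$ in probability. Since $\Xi\ge0$, it follows that $\mathrm E|\Xi-V|\to0$.

Let $e_l=\Gamma^TP_{\widehat\Gamma}g_l$ if $\alpha=0$, and $e_l=\widehat\beta^Tg_l$ if $\alpha=1$. In both cases $L_\alpha\ge\sum_{l>u}\lambda_l^\alpha\|e_l\|^2$. We also have
$$L_0=u-\sum_{j\le u}g_j^TP_{\widehat\Gamma}g_j,\qquad L_1=\sum_{j\le u}\lambda_j\|\widehat\beta^Tg_j-\eta_j\|^2+\sum_{l>u}\lambda_l\|e_l\|^2 .$$
On the event $\mathcal L\le V$, the estimate is within $O(\delta)$ of its target. Differentiation then gives, uniformly on that event,
$$\partial_{lj}e_l=-(\text{row }j\text{ of }\tau_\alpha)^T+O(\delta),\qquad |\partial_{lj}L_\alpha|\le C\|e_l\|.$$

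Fix $\varepsilon\in(0,V)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one up to $V-\varepsilon$, and zero beyond $V-\varepsilon/2$. Apply (S.4) with $\varphi$ equal to the $j$th entry of $\chi(\mathcal L)J(\lambda_l)^{-1}\tau_\alpha e_l$. Multiply by $\lambda_l^{1+\alpha}/p$ and sum over $j$ and $l$. This gives
$$\mathrm E\Big\{\chi(\mathcal L)\,\delta^{-2}\sum_{l>u}\lambda_l^\alpha e_l^T\xi_l\Big\}=V\,\mathrm E\chi(\mathcal L)+o(1),$$
because the terms containing $\chi'$ total at most $Cp^{-1}\mathrm E\{|\chi'(\mathcal L)|\mathcal L\}=O(1/p)$.

By the Cauchy–Schwarz inequality, the left side is at most
$$\mathrm E\{\chi(\mathcal L)(\mathcal L\,\Xi)^{1/2}\}\le\{(V-\varepsilon/2)V\}^{1/2}\,\mathrm E\chi(\mathcal L)+o(1).$$
Hence $\mathrm E\chi(\mathcal L)\to0$, which proves (a).

*Part (b).* Fix a column $\tau$ of $\tau_\alpha$ and let
$$f_*(\lambda)=\lambda^2\Psi^{-1}\eta^TJ(\lambda)^{-1}\tau .$$
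Then $\tau-\eta f_*=J_0J^{-1}\tau$. This identity shows that $\eta_j^Tf_*(\lambda_j)$ is the $j$th entry of $\tau$, and that $\mathcal Af_*=B^TJ^{-1}\tau$.

If $C_kc=\tau$, then (S.3) shows that $\mathcal A(f_c-f_*)$ lies in the null space of $B$. It is therefore orthogonal to $\mathcal Af_*$ at every $\lambda$. Since $\|\mathcal Af_*\|^2=\tau^TJ^{-1}\tau$,
$$V_{k,\alpha}-V_{\infty,\alpha}=\sum_\tau\ \min_{C_kc=\tau}\int\lambda^{1+\alpha}\|\mathcal A(f_c-f_*)(\lambda)\|^2\,d\mu(\lambda).\tag{S.5}$$

By (3.4), $f_*(z)/z$ is analytic inside the Bernstein ellipse with foci $\lambda_\pm$ and parameter $\rho$. Its $i$th Chebyshev coefficient is therefore $O(\rho_2^{-i})$ for every $\rho_2\in(1,\rho)$; see DeVore and Lorentz (1993) for this fact and the inequalities in part (c). Truncate the series at degree $k-1$ and multiply by $\lambda$. The result approximates $f_*$ and its derivative within $O(\rho_1^{-k})$ on $[\lambda_-,\lambda_+]$.

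This polynomial violates the constraint by $O(\rho_1^{-k})$. Since $C_\nu$ has rank $u$, changing $c_1,\dots,c_\nu$ by the same order restores the constraint. Divided differences are bounded by derivatives, so (S.5) gives the upper bound, with a constant free of $\mu$.

We next show that, at every zero $z_0$ of $\det J$, some column $\tau$ gives an $f_*$ with a pole. Since $z_0$ is not real, $J_0(z_0)$ is invertible, and near $z_0$
$$J^{-1}=J_0^{-1}(I-z^2\eta\Psi^{-1}\eta^TJ^{-1}).$$
If $\eta^TJ^{-1}$ were analytic at $z_0$, then $J^{-1}$ would be analytic, which is impossible. If $\eta^TJ^{-1}\eta$ were analytic, then so would be $J^{-1}\eta$ and its transpose $\eta^TJ^{-1}$. The claim follows for both values of $\alpha$.

A rational function with a pole cannot agree with a polynomial on the infinite support of $\mu$. Hence (S.5) is strictly positive.

*Part (c).* Let $z_0$ attain the minimum in (3.4). Choose $\tau$ and an entry $a(z)/b(z)$ of $f_*(z)/z$, in lowest terms, with $b(z_0)=0$. For any polynomial $q$ of degree below $k$, the polynomial $a-bq$ has degree at most $k+O(1)$ and takes the value $a(z_0)\ne0$ at $z_0$.

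Let $h$ be a polynomial of degree $d$, and take norms on $[\lambda_-,\lambda_+]$. Bernstein's inequality gives $|h(z_0)|\le\rho^d\|h\|_\infty$, and Nikolskii's inequality gives $\|h\|_\infty\le C(d+1)\|h\|_{L^2}$. Therefore
$$|a(z_0)|\le Ck\rho^k\|a-bq\|_{L^2}\le Ck\rho^k\|a/b-q\|_{L^2}.$$
Take $q$ to be the corresponding entry of $f_c(\lambda)/\lambda$. Retain only the last $r$ coordinates of $\mathcal A$ in (S.5), and use the lower bound on the density. ∎

### S6. Proof of Theorem 5

By Theorem 1 and Lemma 1, the lower bounds follow once we show that $D_\alpha(\mathcal K)\to R_{k,\alpha}$ in probability.

*Moments.* Write $W=W_0+Z\widetilde\Lambda Z^T/n$, where $\widetilde\Lambda=\operatorname{diag}(\Lambda,0)$. The matrix $W_0=X\Gamma_0\Gamma_0^TX^T/n$ is independent of $Z$, and its spectral distribution tends to $F$. Hence $Z^T(W_0-zI)^{-1}Z/n\to s(z)I$ for non-real $z$. By the Woodbury identity,
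$$Z^T(W-zI)^{-1}Z/n\to\{s(z)^{-1}I+\widetilde\Lambda\}^{-1}.$$
Since $Z^TZ/n\to I$ and $\|W\|$ is bounded with probability tending to one, each $F_j$ is a probability law and the moments converge. Using $Y=X\Gamma\eta+E$, we obtain
$$Y^TW^iY/n\to\Omega_i,\qquad (Xg_j)^TW^iY/n\to\lambda_j\phi_{ij}\eta_j^T.\tag{S.6}$$
These limits hold in probability and, by uniform integrability, in mean.

*The loss $L_0$.* The blocks of $K$ are $X^TW^iY/n$. So (S.6) gives $K^TK\to\Pi_0$ and $\Gamma^TK\to\widetilde C$. Therefore
$$D_0(\mathcal K)=u-\|P_K\Gamma\|_F^2\to R_{k,0}.$$
Also $\|\Gamma-K\Pi_0^{-1}\widetilde C^T\|_F^2\to R_{k,0}$. Any $u$-dimensional subspace containing the columns of $K\Pi_0^{-1}\widetilde C^T$ thus attains the bound.

*The loss $L_1$.* Add an independent observation $(x_0,y_0)$ as a new first row, giving $\bar X$, $\bar Y$ and $\bar W=\bar X\bar X^T/n$. Let $e$ be the first coordinate vector. Define
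$$v_0=y_0,\qquad v_i=(S^{i-1}S_{XY})^Tx_0\quad(1\le i\le k),$$
$$w_i=\bar Y^T\bar W^ie,\qquad t_i=e^T\bar W^ie\quad(0\le i\le k).$$
By induction on $i$, the last $n$ coordinates of $\bar W^ie$ are $\sum_{j=1}^it_{i-j}W^{j-1}Xx_0/n$. Consequently
$$w_i=\sum_{j=0}^it_{i-j}v_j .$$

The law of $\bar W$ is orthogonally invariant. So $t_i$ has the law of the quadratic form of $\bar W^i$ at an independent uniform unit vector, and $t_i\to\phi_i$ in $L^4$. The $v_j$ have bounded fourth moments. Stacking the vectors gives $w=\mathsf Tv+o(1)$ in $L^2$. Here $\mathsf T$ is block lower triangular with blocks $\phi_{i-j}I_r$, so it is invertible and its first block column is $\Phi$.

Exchangeability of the rows and (S.6) give
$$\mathrm E(w_iw_j^T)=\mathrm E(\bar Y^T\bar W^{i+j}\bar Y)/(n+1)\to\Omega_{i+j}.$$
Thus $\mathrm E(vv^T)\to\Upsilon=\mathsf T^{-1}\Pi_1(\mathsf T^{-1})^T$.

The conditional covariance $\Upsilon_n=\mathrm E(vv^T\mid X,Y)$ has blocks $\Psi+\beta^T\Sigma\beta$, $\beta^T\Sigma K$ and $K^T\Sigma K$. View each entry as a function of the standard normal variables that generate $X$ and $E$. By the product rule, its gradient has norm at most $n^{-1/2}$ times a fixed polynomial in $\|X\|/\sqrt n$ and $\|E\|/\sqrt n$. The Gaussian Poincaré inequality bounds its variance by $O(1/n)$. Hence $\Upsilon_n\to\Upsilon$ in probability.

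Given the data, $\operatorname{tr}\Psi+D_1(\mathcal K)$ is the trace of the residual covariance in the linear regression of $v_0$ on $v_1,\dots,v_k$. This covariance is the inverse of the leading block of $\Upsilon_n^{-1}$. The leading block of $\Upsilon^{-1}=\mathsf T^T\Pi_1^{-1}\mathsf T$ is $\Phi^T\Pi_1^{-1}\Phi$. Therefore $D_1(\mathcal K)\to R_{k,1}$.

Holding out $h=\lceil\sqrt n\,\rceil$ rows does not change this limit. For least squares on those rows, $L_1-D_1(\mathcal K)$ is non-negative, and by (3.1) its conditional mean is $O(1/h)$. Hence $L_1\to R_{k,1}$ in probability. ∎
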